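\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newcommand{\F}{\mathbb F}
\newcommand{\E}{\mathbb E}
\newcommand{\Vol}{\mathrm{Vol}}
\newcommand{\rank}{\operatorname{rank}}
\newcommand{\bias}{\operatorname{bias}}
\newcommand{\sX}{\mathsf X}
\newcommand{\sY}{\mathsf Y}
\newcommand{\sZ}{\mathsf Z}

\begin{document}
\title{A Sharp Threshold for Commuting Low-Weight Pauli Operators}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Yuan and Zhu improved the quantum Gilbert--Varshamov (GV) bound by showing that the symplectic products of $O(\sqrt n)$ random low-weight vectors behave like independent uniform variables. We ask where this independence ends and what replaces it. We answer both questions for $\ell\le n$ Pauli operators of weight at most $w$ on $n$ qubits, provided that $w\ell\ge n\ln^3n$ and $w\le\delta_0n$, where $\delta_0>0$ is a small absolute constant. The number of commuting $\ell$-tuples is
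\[
(1+o(1))\Bigl(2^{-\binom\ell2}V^\ell+3^nV_0^\ell\Bigr),
\]
where $V$ and $V_0$ are the volumes of the symplectic and binary Hamming balls of radius $w$. The two terms cross at $\ell=2w\log_23+O(n/w)$. Below this point all commutation patterns are asymptotically equally likely, and almost every commuting tuple generates a stabilizer code on the quantum GV bound. Above it, almost every commuting tuple commutes on each qubit separately. For $w$ proportional to $n$, the change takes place within a bounded number of generators.
\end{abstract}

\section{Introduction}
The Gilbert--Varshamov (GV) bound describes the distance of a typical linear code. Gallager~\cite{Gal} showed that one can come arbitrarily close to it with random parity checks of low weight. For stabilizer codes, a uniformly random list of commuting checks attains the quantum GV bound~\cite{Got}. It is harder to restrict the weight of these checks, because the requirement that they commute ties all of them together.

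Commuting low-weight vectors also appear in work on improving the GV bound. Following Jiang and Vardy~\cite{JV}, Gaborit and Z\'emor~\cite{GZ} and Hao et al.~\cite{HHLT}, Yuan and Zhu~\cite{YZ} gained a factor of order $\sqrt n$ for both linear and quantum codes. Their quantum argument counts tuples of vectors in a symplectic ball of radius $\delta n$. In its revised form \cite[Theorem 1.4]{YZ}, it shows that the Gram matrix of $\ell\le\theta\sqrt n$ random vectors from the ball is asymptotically uniform among alternating matrices, for some constant $\theta>0$. The same authors later gained a factor of order $n$ by a different method~\cite{YZ2}.

Several models of random sparse quantum codes have been studied. Tremblay, Duclos-Cianci and Kourtis~\cite{TDK} treat commutation as a constraint satisfaction problem. They find numerical evidence of a satisfiability threshold, after adding constraints to exclude trivial solutions. Santini~\cite{San} gives an algorithm for sampling sparse commuting checks, and Kasai~\cite{Kas} proves that uniformly random CSS codes built from permutation matrices have vanishing relative distance. Mittal, Srivastava, Tulsiani and Wootters~\cite{MSTW} approach the quantum GV bound with checks of bounded weight by randomizing a structured outer code.

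We return to the count in~\cite{YZ}. \emph{For how many low-weight vectors do the commutation constraints remain independent, and what does a typical commuting tuple look like afterwards?} To our knowledge this question has not been considered before.

\subsection{Our Results}
We work with qubits and identify Pauli operators, up to phase, with vectors in $\F_2^{2n}$. Let $B$ be the ball of vectors of symplectic weight at most $w$, and put
\[
\Vol(r)=\sum_{j\le r}\binom nj3^j,\qquad V=|B|=\Vol(w),\qquad V_0=\sum_{j\le w}\binom nj .
\]
For an alternating matrix $A\in\F_2^{\ell\times\ell}$, let $N(A)$ count the tuples $(u_1,\dots,u_\ell)\in B^\ell$ whose symplectic Gram matrix is $A$. Throughout, $\log$ has base $2$, $n\to\infty$, and
\begin{equation}\label{range}
\ell\le n,\qquad w\le\delta_0n,\qquad w\ell\ge n\ln^3n .
\end{equation}

\paragraph{Counting tuples.}
If the constraints were independent, $N(A)$ would equal
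\[
G=2^{-\binom\ell2}V^\ell .
\]
There is also a trivial way to commute. A tuple is \emph{qubit-wise commuting} if at most one of $\sX,\sY,\sZ$ occurs on each qubit. The number of such tuples is asymptotic to
\[
Q=3^nV_0^\ell .
\]
Our main theorem says that there is no third contribution.

\begin{thm}\label{main}
There is an absolute constant $\delta_0>0$ such that, uniformly for $w,\ell$ satisfying \eqref{range} and for all alternating $A$,
\[
N(A)=G+\mathbf 1[A=0]\,Q+o(G+Q).
\]
\end{thm}

\begin{cor}\label{threshold}
Assume \eqref{range}.
\begin{enumerate}
\item[(i)] If $\ell\le2w\log3-4n/w$, then $N(A)=(1+o(1))G$ for every alternating $A$.
\item[(ii)] If $\ell\ge2w\log3+2$, then $N(0)\ge(1-o(1))2^{\ell/2}G$, and all but an $o(1)$ fraction of the commuting tuples in $B^\ell$ are qubit-wise commuting.
\end{enumerate}
\end{cor}

Take $w=\lfloor\delta n\rfloor$ with $\delta\le\delta_0$ fixed. Part (i) then holds for all smaller $\ell$ as well, by summing over the extensions of $A$. The range $\ell\le\theta\sqrt n$ of~\cite{YZ} thus extends to $\ell\le2w\log3-O_\delta(1)$, which is optimal up to the additive constant. The estimate of~\cite{YZ} does cover every field and every $\delta$ below the Plotkin radius. Ours needs qubits and a small $\delta_0$, which we have not optimized.

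\paragraph{Random stabilizer codes.}
Choosing checks uniformly from $B$ and conditioning on commutation gives a direct quantum analogue of a random low-density code. Its distance jumps at the same threshold.

\begin{cor}\label{codes}
Assume \eqref{range} and $\ell<n$, and choose a commuting tuple in $B^\ell$ uniformly at random. With probability $1-o(1)$, the stabilizer code it generates
\begin{enumerate}
\item[(i)] is an $[[n,n-\ell,\ge d]]$ code, pure to $d$, if $\ell\le2w\log3-4n/w$ and $\Vol(d-1)=o(2^\ell)$;
\item[(ii)] has distance $1$, if $\ell\ge2w\log3+2$.
\end{enumerate}
\end{cor}

\paragraph{Techniques.}
We divide the tuples into three classes. If few vectors in the span have atypical weight, a potential function shows that the constraints act independently. If the tuple is close to qubit-wise commuting, a rank argument shows that every defect costs more than it gains. For the remaining tuples, we record which single-qubit operators each member tends to use. Two members whose sets conflict pay one bit in order to commute, and a member that avoids conflicts pays in entropy. This gives a weighted Tur\'an problem, whose only near-optimal solutions correspond to the first two classes. The plan is modeled on the enumeration of triangle-free graphs~\cite{EKR}.

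\subsection{Organization}
Section~2 collects estimates on balls and ranks. Sections~3, 4 and~5 treat the three classes in turn, and Section~6 combines them.

\section{Preliminaries}
Put $\delta=w/n$, so that $\delta\ell\ge\ln^3n$ and $w\ge\ln^3 n$. We always assume that $\delta$ is small enough in terms of all constants chosen before it, and that $n$ is large.

A vector $u=(x\mid z)\in\F_2^{2n}$ is a word of length $n$ over $\{0,\sX,\sY,\sZ\}$, where $\sX=(1,0)$, $\sY=(1,1)$ and $\sZ=(0,1)$. We call $x$ its \emph{$X$-part}. The symplectic product is $\langle u,u'\rangle=x\cdot z'+z\cdot x'$. We write $|\cdot|$ for the number of nonzero entries of a word or an array. A tuple is an array $U=(X\mid Z)$ with rows $u_i$, and $cU=\sum_ic_iu_i$.

A \emph{slot} is one of the $3n$ vectors of weight one, that is, a qubit together with a nonzero symbol. A \emph{frame} is a choice of one slot at each qubit. Permuting the nonzero symbols at a qubit preserves weights and symplectic products.

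\begin{lemma}\label{ball}
Let $u$ be uniform in $B$. Any $m$ given entries of $u$ are all nonzero with probability at most $\delta^m$, and $\Pr[|u|\le w-m]\le\delta^m$. Moreover, at most $(2\delta)^{|x|+j}V_0$ vectors of weight at most $w-j$ have a given $X$-part $x$.
\end{lemma}
\begin{proof}
Given its size, the support of a uniform vector in a ball is uniform. This proves the first claim, and also shows that at most $\delta^{|x|}V_0$ binary words of weight at most $w$ contain the support of $x$. Each gives $2^{|x|}$ vectors with $X$-part $x$. Lowering the radius by one multiplies these counts by at most $w/(n-w)\le2\delta$, and multiplies the volume of a symplectic ball by at most $w/(3(n-w))\le\delta$.
\end{proof}

Let $K(s)=\E_{u\in B}(-1)^{\langle s,u\rangle}$. Let $\xi(s)=1-4|s|/(3n)$, which is the average of $(-1)^{\langle s,e\rangle}$ over all slots $e$.

\begin{lemma}\label{kraw}
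With $\tau=\delta^{w/10}$, we have $|K(s)|\le\min\{e^{-\delta|s|/3},\,|\xi(s)|^{w/10}\}+\tau$.
\end{lemma}
\begin{proof}
Weights below $w/2$ have probability at most $\delta^{w/2}\le\tau/2$. On the sphere of radius $j\ge w/2$, the average $K_j$ is the coefficient of $y^j$ in $\prod_t(1+a_ty)$ divided by $\binom nj$. Here the $a_t\in\{1,-1/3\}$ have mean $\xi=\xi(s)$. As in~\cite{YZ}, Maclaurin's inequality gives
\[
|K_j|\le(1-2|s|/(3n))^j=((1+\xi)/2)^j .
\]
This proves the first bound. It also proves the second when $|\xi|\ge1/25$, since $(1+t)/2\le t^{1/5}$ on $[1/25,1]$.

Otherwise let $\xi_1=\max\{|\xi|,\sqrt\delta\}$. Apply Cauchy's estimate on $|y|=j/(n\xi_1)$, using $|1+a_ty|\le\exp(a_t\operatorname{Re}y+|y|^2/2)$ and $\binom nj\ge(n/j)^j$. It gives $|K_j|\le(5\xi_1)^j\le\xi_1^{w/4}\le|\xi|^{w/10}+\tau/2$.
\end{proof}

For a binary matrix $M$, let $M_T$ be its restriction to a set $T$ of columns. A $p$-random set contains each column independently with probability $p$. The first inequality below is a simple relative of an inequality of Samorodnitsky~\cite{Sam}.

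\begin{lemma}\label{rank}
If $T$ is $p$-random, then $\E\,2^{-\rank M_T}\le\exp(-\frac12\E\rank M_T)$. If $M$ has $k$ columns and $\rank M_S\ge\pi|S|$ for all $S$, where $\pi>0$ is a parameter, then $\E\rank M_T\ge pk(1-p/\pi)$.
\end{lemma}
\begin{proof}
Let $I_t$ indicate that column $t$ is outside the span of $T\setminus\{t\}$. The derivative of $\E\rank M_T$ in $p$ is $\sum_t\E I_t$. That of $\E\,2^{-\rank M_T}$ is $-\frac12\sum_t\E[I_t2^{-\rank M_{T\setminus\{t\}}}]$. Both factors are decreasing in $T$. By Harris's inequality~\cite{Har}, the last expression is at most $-\frac12\E\,2^{-\rank M_T}\sum_t\E I_t$. Integrating proves the first claim. For the second, at most $|T|/\pi$ columns lie in the span of $T$. Hence $\E\rank M_T\ge p\sum_t\E I_t\ge p(k-pk/\pi)$.
\end{proof}

For $M$ with $n$ columns, define $\Lambda(M)$ by
\[
e^{-\Lambda(M)}=\E_s(1-\delta/10)^{|s|}=\E_T\,2^{-\rank M_T},
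\]
where $s$ is uniform in the row space and $T$ is $(\delta/10)$-random. Both expectations equal the probability that $s$ vanishes on $T$.

\begin{lemma}\label{coset}
Let $|x|\le w/2$, and let $(x\mid z)$ be uniform among the vectors of $B$ with $X$-part $x$. Then $Mz$ takes any given value with probability at most $2e^{-\Lambda(M)}$. The factor $2$ can be dropped if every word in the row space has weight at most $n/3$.
\end{lemma}
\begin{proof}
The probability is at most the average of $|\E(-1)^{s\cdot z}|$ over the row space. This term vanishes if $s$ meets the support of $x$. Off that support, $z$ is uniform in a binary ball of length $n'=n-|x|$ and radius $w-|x|\ge w/2$.

Let $\sigma=\min\{|s|,n'-|s|\}$. Choose $\sigma'=\min\{\sigma,\lfloor n/4\rfloor\}\ge\sigma/3$ disjoint pairs of these $n'$ coordinates, each meeting the support of $s$ once. Swapping the first pair on which $z$ is not constant reverses the sign. So $|\E(-1)^{s\cdot z}|$ is at most the probability that $z$ is constant on every pair.

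Given that some coordinates in the pairs vanish, the next one is nonzero with probability at least $\delta/4$. Changing a prescribed pair from $00$ to $11$ lowers the remaining radius by two, which multiplies the probability by at most $(3\delta)^2$. Therefore
\[
|\E(-1)^{s\cdot z}|\le(1-\delta/4)^{2\sigma'}(1+9\delta^2)^{\sigma'}\le(1-\delta/10)^\sigma .
\]
If $|s|\le n/3$, then $\sigma=|s|$. In general $\sigma$ is $|s|$ or $|s+x+\mathbf 1|$. A uniform word in any coset of the row space vanishes on $T$ with probability at most $2^{-\rank M_T}$, so each alternative contributes at most $e^{-\Lambda(M)}$.
\end{proof}

We use two more classical results. The base packing theorem of Edmonds~\cite{Edm} states that a matrix has $b$ disjoint column bases if deleting any set $S$ of columns lowers its rank by at most $|S|/b$. The Sauer--Shelah lemma~\cite{Sau} states that a subset of $\F_2^\ell$ with more than $\sum_{j<m}\binom\ell j$ elements projects onto $\F_2^I$ for some set $I$ of $m$ coordinates.

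\section{Counting Generic Tuples}
In this section $a\ge4$ is a constant and $\ell\le aw$. Fix an even integer $h\in[w/200,w/100]$ and put $\nu=e^{-\delta h/10}$. Then $\nu=n^{-\omega(1)}$. On the other hand, any quantity $2^{-\Omega(w)}$ whose implied constant does not depend on $\delta$ is $o(\nu^5)$.

For a tuple $U$ of length $i\le\ell$, define
\[
W(U)=\sum_{c\in\F_2^i}\xi(cU)^h\ge1 .
\]
Let $v$ be a sum of $h$ independent uniform slots, so that $\xi(s)^h=\E_v(-1)^{\langle s,v\rangle}$. Then
\begin{equation}\label{W}
W(U)=2^i\Pr[v\perp U],\qquad W(U,u)-W(U)=2^i\,\E_v\bigl[\mathbf 1[v\perp U](-1)^{\langle u,v\rangle}\bigr].
\end{equation}
In particular $W(U,u)\le2W(U)$. Call $u\in B$ \emph{admissible} for $U$ if $\langle u,u_j\rangle=A_{i+1,j}$ for all $j\le i$. For $u$ uniform in $B$ and any vector $s$, Fourier inversion gives
\begin{equation}\label{fourier}
2^i\,\E_u\bigl[\mathbf 1[u\text{ admissible}](-1)^{\langle u,s\rangle}\bigr]=K(s)+\sum_{c\ne0}\pm K(s+cU).
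\end{equation}
We begin with a lower bound, obtained by choosing the rows one at a time.

\begin{prop}\label{lower}
Suppose $\Vol(d-1)=o(2^\ell)$. At least $(1-o(1))G$ tuples in $B^\ell$ have Gram matrix $A$, are linearly independent, and are orthogonal to no nonzero vector of weight less than $d$.
\end{prop}
\begin{proof}
Call $U$ \emph{flat} if $W(U)\le1+\nu$. Starting from the empty tuple, append a uniform admissible vector as long as the tuple is flat and shorter than $\ell$.

Let $U$ be flat, $c\ne0$ and $t=|\xi(cU)|$. Then $t\le e^{-\delta/10}$, so in particular $cU\ne0$. If $|s|\le h$, then
\[
|\xi(s+cU)|\le t+\delta/75\le\max\{\sqrt t,2\delta\}.
\]
By Lemma~\ref{kraw}, $\sum_{c\ne0}|K(s+cU)|\le(W(U)-1)^5+2^{\ell+1}(2\delta)^{w/10}\le2\nu^5$. Thus \eqref{fourier} gives
\begin{equation}\label{step}
\Pr[u\text{ admissible}]=2^{-i}(1+O(\nu^5)),\qquad
\E[(-1)^{\langle u,s\rangle}\mid u\text{ admissible}]=K(s)+O(\nu^5).
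\end{equation}

The vector $v$ in \eqref{W} has weight at least $h/2$ unless more than $h/4$ of its slots fall on qubits already used. That has probability at most $2^h\delta^{h/4}\le2^{-\ell}\nu^5$. When $|v|\ge h/2$, Lemma~\ref{kraw} gives $|K(v)|\le\nu^{5/3}+\tau$. By \eqref{W} and \eqref{step}, the increment of $W$ has expectation $O(\nu^{5/3})$ at each step. The increments are nonnegative since $h$ is even. By Markov's inequality, the process stays flat with probability $1-O(\ell\nu^{2/3})$.

Next, $d-1\le h$ because $\Vol(h)>2^\ell$. By \eqref{step}, the process ends with a tuple orthogonal to a given vector of weight $t\le h$ with probability at most
\[
\Bigl(\tfrac12(1+e^{-\delta t/3})+O(\nu^5)\Bigr)^\ell .
\]
For $t\ge6\delta^{-1}\ln n$ this is $(1+o(1))2^{-\ell}$. For smaller $t\ge1$ it is $\exp(-\Omega(\delta\ell t/\ln n))=n^{-\omega(t)}$, while there are at most $(3n)^t$ vectors of weight $t$. A union bound shows that the output has all the required properties with probability $1-o(1)$. By \eqref{step}, each complete output has probability $(1+o(1))/G$.
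\end{proof}

Call $U$ \emph{$\alpha$-generic} if at most $2^{\alpha w}$ vectors $c$ satisfy $|\xi(cU)|\ge\alpha$. Initial segments of an $\alpha$-generic tuple are $\alpha$-generic.

\begin{prop}\label{upper}
There is $\alpha=\alpha(a)>0$ such that at most $(1+o(1))G$ tuples in $B^\ell$ are $\alpha$-generic and have Gram matrix $A$.
\end{prop}
\begin{proof}
We first show that, for $\alpha$-generic $U$ and uniform $u\in B$,
\begin{equation}\label{jump}
\Pr[W(U,u)>(1+\nu)W(U)]\le4^{-\ell}\nu .
\end{equation}
Choose $\beta$ small in terms of $a$, and then $\alpha$ small in terms of $a$ and $\beta$. The increment of $W$ is the sum of $\xi(s+u)^h$ over $s=cU$, and $|\xi(s+u)-\xi(s)|\le2\delta$. The terms with $|\xi(s)|\le1-\beta$ contribute at most
\[
2^\ell(2\alpha)^h+2^{\alpha w}(1-\beta/2)^h\le\nu/4 .
\]
The other terms have $|s|\le\beta n$. Call such a term \emph{bad} if $|u|<0.9w$, or if the supports of $s$ and $u$ share more than $w/4$ qubits. By Lemma~\ref{ball}, this has probability at most $\delta^{w/10}+(4e\beta)^{w/4}$. A term that is not bad has $|s+u|\ge|s|+0.4w$, so it is at most $(1-\delta/2)^h\xi(s)^h\le\nu^5\xi(s)^h$. A bad term is at most $2^h\xi(s)^h$. By Markov's inequality, the bad terms add up to more than $\nu W(U)/4$ with probability at most
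\[
4\nu^{-1}2^h\bigl(\delta^{w/10}+(4e\beta)^{w/4}\bigr)\le4^{-\ell}\nu .
\]
This proves \eqref{jump}.

Let $U_i$ be uniform in $B^i$. Let $\mathcal E_i$ be the event that $U_i$ is $\alpha$-generic and its Gram matrix agrees with $A$. Define
\[
\Psi_i=2^{\binom i2}\,\E\bigl[\mathbf 1[\mathcal E_i]\,W(U_i)^{\ell-i}\bigr].
\]
By \eqref{fourier} and Lemma~\ref{kraw}, $2^i\Pr[u\text{ admissible}]\le W(U)+2^\ell\tau\le(1+\nu)W(U)$. Together with \eqref{jump} and $W(U,u)\le2W(U)$, this gives
\[
\Psi_{i+1}\le\bigl((1+\nu)^{\ell+1}+\nu\bigr)\Psi_i .
\]
Since $\Psi_0=1$, we obtain $\Psi_\ell\le1+o(1)$. The number to be bounded is $G\Psi_\ell$.
\end{proof}

\section{Counting Tuples That Nearly Commute Qubit-wise}
Fix $\varepsilon=10^{-10}$. An array is \emph{aligned} if $\sZ$ is a most frequent nonzero symbol in every column. Every tuple becomes aligned under one of $3^n$ fixed relabelings. A column is \emph{mixed} if at least $\varepsilon\delta\ell$ of its nonzero entries differ from a most frequent nonzero symbol. We first show that mixed columns are expensive.

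\begin{lemma}\label{mixed}
For every $C$ there is $\varepsilon_1>0$ with the following property. If $1\le k\le\min\{n,\varepsilon_1\ell/\delta\}$, then
\[
\sum_U(4\delta)^{|U|}\le e^{-C\delta\ell k},
\]
where $U$ ranges over the aligned $\ell\times k$ arrays that have a given Gram matrix and only mixed columns.
\end{lemma}
\begin{proof}
Each column has at least $\varepsilon\delta\ell$ entries in $\{\sX,\sY\}$ and at least $\varepsilon\delta\ell/2$ entries $\sZ$. Let $R$ be a uniform subset of the rows. By the Chernoff bound, with probability at least $1/2$ every column has at least $\varepsilon\delta\ell/8$ entries $\sX$ or $\sY$ in $R$, and at least as many entries $\sZ$ outside $R$. At the cost of a factor $2$, we fix $R$ and sum only over arrays with this property.

Let $\kappa$ be a large constant, and put $\theta=4\kappa\delta$, $\pi=48\kappa^2\delta$ and $m=\varepsilon\delta\ell k/16$. Let $M$ consist of the rows of $X$ in $R$. Choose a set $D_0$ of columns maximizing $\pi|D_0|-\rank M_{D_0}$, and let $D_1$ be its complement. Then $\rank M_{D_0}\le\pi k$, and $\rank M_S\ge\pi|S|$ for every $S\subseteq D_1$.

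Suppose $|D_0|\ge k/2$. Then $M_{D_0}$ has at least $m$ ones. A matrix of rank $r$ is determined by $r$ rows and $r$ columns that meet in a nonsingular submatrix. Each one of $M_{D_0}$ carries weight $8\delta=2\theta/\kappa$, and all remaining choices contribute at most $(1+12\delta)^{\ell k}$. So these arrays contribute at most
\[
2^ke^{12\delta\ell k}\kappa^{-m}\sum_{r\le\pi k}(\ell k)^r(1+2\theta)^{r(\ell+k)}\le\kappa^{-m}e^{13\delta\ell k}.
\]
Here we used $r(\ell+k)\le(\pi+48\kappa^2\varepsilon_1)\ell k$ and took $\varepsilon_1$ small in terms of $\kappa$.

Suppose $|D_1|\ge k/2$. Fix $X$, and fix $Z$ except at the positions in $R^c\times D_1$ where $X$ vanishes. For each row outside $R$, the Gram matrix confines the unfixed part $y\in\F_2^{D_1}$ to a coset of $\ker M_{D_1}$. These parts have total weight at least $m$. A vector with independent Bernoulli entries of mean $\theta/(1+\theta)$ can be generated as a uniform vector supported in a $p$-random set, where $p=2\theta/(1+\theta)$. Hence Lemma~\ref{rank} gives, for every coset,
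\[
\sum_y\theta^{|y|}\le(1+\theta)^{|D_1|}\exp\bigl(-\tfrac12p|D_1|(1-p/\pi)\bigr)\le e^{3\theta^2k/\pi}=e^{\delta k}.
\]
These arrays therefore also contribute at most $\kappa^{-m}e^{13\delta\ell k}$. Taking $\kappa$ large finishes the proof.
\end{proof}

From now on $\varepsilon_1$ is the constant given by $C=10^9$.

\begin{prop}\label{local}
Let $\ell\ge3w$. Only $o(Q)$ tuples in $B^\ell$ have Gram matrix $A$, have at most $\varepsilon_1\ell/\delta$ mixed columns, and are not qubit-wise commuting.
\end{prop}
\begin{proof}
It suffices to show that $o(V_0^\ell)$ of them are aligned. Such tuples have $X\ne0$. Let $D$ be the set of mixed columns, $b=\lceil1000/\delta\rceil$ and $\pi=1/b$. Choose $D'$ disjoint from $D$ to minimize $\pi|D'|+\rank X''$, where $X''$ is the part of $X$ outside $D\cup D'$. Write $k=|D|$, $k'=|D'|$ and $r=\rank X''$. Minimality has three consequences:
\begin{itemize}
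\item $r\le\pi n\le w/1000$;
\item $X''$ has $b$ disjoint column bases, by the theorem of Edmonds;
\item $\rank X_S\ge\pi|S|$ for every $S\subseteq D'$.
\end{itemize}
Put
\[
\mu=\max\{r/1000,\ 10^{-8}\delta k',\ \delta k\}\ge10^{-8}\delta .
\]
Fix $k,k',r$, the sets $D,D'$, and the position of a nonsingular $r\times r$ submatrix of $X''$. For given $k,k',r$ there are $n^{O(k+k'+r)}=e^{o(\mu\ell)}$ choices. It is thus enough to bound the number of tuples for each choice by $e^{-\mu\ell}V_0^\ell$.

Give $X$ the weight $(2\delta)^{|X|}$ from Lemma~\ref{ball}. A column in $D'$ has fewer than $\varepsilon\delta\ell$ ones, so its possible values have total weight at most $\varepsilon^{-\varepsilon\delta\ell}(1+2\varepsilon\delta)^\ell\le\exp(10^{-8}\delta\ell)$. The possible $X''$ have total weight at most $(1+2\delta)^{r(n+\ell)}\le e^{0.67r\ell}$, because $w\le\ell/3$. Hence
\begin{equation}\label{mass}
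\sum_{X_{D^c}}(2\delta)^{|X_{D^c}|}\le e^{671\mu\ell},\qquad
\sum_X(2\delta)^{|X|}e^{|X_D|}\le e^{677\mu\ell}.
\end{equation}

In the first two cases below we choose a set $R$ of rows depending on $X$, and let $M$ consist of these rows of $X$. We also find $\Lambda_0\le w/4$ such that Lemma~\ref{coset} gives the bound $e^{-\Lambda_0}$. Once $X$ and the rows of $U$ in $R$ are fixed, $A$ prescribes $Mz_i$ for each $i\notin R$. At most $4\varepsilon\ell$ rows of $X$ have more than $w/4$ ones outside $D$. Any other row with $|x_i|>w/2$ has more than $w/4\ge\Lambda_0$ ones in $D$. So the number of tuples with the given $X$ is at most
\begin{equation}\label{save}
V_0^\ell(2\delta)^{|X|}e^{|X_D|}\exp\bigl(-\Lambda_0(\ell-|R|-4\varepsilon\ell)\bigr).
\end{equation}

\emph{Case 1: $\mu=r/1000$.} Let $R$ index a row basis of $X''$. H\"older's inequality over the $b$ disjoint column bases gives
\[
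e^{-\Lambda(M)}\le2^{-r}\bigl(1+(1-\delta/10)^b\bigr)^r\le e^{-0.693r}.
\]
We may take $\Lambda_0=0.69r$. Indeed, the factor $2$ of Lemma~\ref{coset} is absorbed if $r\ge1000$, and otherwise all words in the row space have weight at most $rw\le n/3$. The last factor in \eqref{save} is at most $e^{-680\mu\ell}$, and \eqref{mass} finishes this case.

\emph{Case 2: $\mu=10^{-8}\delta k'$.} Lemma~\ref{rank}, applied to a $(\pi/2)$-random subset of $D'$, shows that $\E\rank X_T\ge\pi k'/4$ for a $(\delta/10)$-random $T$. Split the rows into two halves. One half $R$ has $\E\rank M_T\ge\pi k'/8$, so $\Lambda(M)\ge\pi k'/16$. We may take $\Lambda_0=\pi k'/32$. The factor $2$ is absorbed if $\pi k'\ge32$. Otherwise $r\le1000\mu<1$, and $X$ is supported on $k+k'=O(1/\delta)\le n/3$ columns. The last factor in \eqref{save} is at most $e^{-\pi k'\ell/96}\le e^{-1000\mu\ell}$, which again suffices.

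\emph{Case 3: $\mu=\delta k$.} If $r=0$, the array $U_{D'}$ and the matrix $A$ determine the Gram matrix of $U_D$. By Lemmas~\ref{ball} and~\ref{mixed}, the count is at most $V_0^\ell(1+6\delta)^{\ell k'}e^{-C\mu\ell}\le e^{-\mu\ell}V_0^\ell$.

If $r\ge1$, then $\mu\ge1/1000$. Fix the row weights $j_1,\dots,j_\ell$ of $U_D$, with sum $j$. By Lemma~\ref{ball} and \eqref{mass}, there are at most $V_0^\ell(2\delta)^je^{671\mu\ell}$ choices for $U_{D^c}$. Each determines the Gram matrix of $U_D$, so by Lemma~\ref{mixed} it has at most $(4\delta)^{-j}e^{-C\mu\ell}$ completions. The sum of $2^{-j}$ over all $(j_1,\dots,j_\ell)$ is at most $2^\ell\le e^{1000\mu\ell}$. The count is again at most $e^{-\mu\ell}V_0^\ell$.
\end{proof}

\section{Excluding All Other Tuples}
Call a tuple \emph{$\varepsilon_2$-close to a frame} if at most $\varepsilon_2w\ell$ of its nonzero entries differ from that frame. This section proves the following.

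\begin{prop}\label{global}
Fix $a,\alpha,\varepsilon_2>0$, and let $\ell\le aw$. Only $o(G+Q)$ tuples in $B^\ell$ with Gram matrix $A$ are neither $\alpha$-generic nor $\varepsilon_2$-close to a frame.
\end{prop}

We may assume $\ell\ge\alpha w$, since shorter tuples are all $\alpha$-generic. Then $n$ and $\ell\ln n$ are $o(w\ell)$. Put $\lambda=\log3$ and $t=\ell/(2w)$. Since $V\le3^wV_0$,
\begin{equation}\label{target}
G+Q\ge2^{-w\ell\min\{t,\lambda\}}V^\ell .
\end{equation}
A set of at most $4^{-w\ell}V^\ell$ tuples can therefore be ignored, and we call it \emph{negligible}. We use small constants $\zeta,c_0,\eta,\theta,\rho,\gamma$, each chosen after the previous ones. In particular $\theta=2^{-2a/\eta^2}$.

\subsection{Types}
A partition of the qubits divides the slots into \emph{cells}, one for each part and symbol. Let $m_{jb}$ be the number of entries of $u_j$ in the cell $b$, and put $f_j(e)=m_{jb}/|b|$ for $e\in b$. The partition together with the numbers $m_{jb}$ is a \emph{type}. The partition is \emph{regular} for $U$ if the following holds for every set $I$ of rows and every set $T$ of slots with a common symbol: the number of entries of the rows $I$ that lie in $T$ differs from $\sum_{j\in I,e\in T}f_j(e)$ by at most $\gamma w\ell$.

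The next lemma is an entropy form of the weak regularity lemma of Frieze and Kannan~\cite{FK}.

\begin{lemma}\label{regular}
Outside a negligible set, every tuple has a regular partition with at most $L=L(\gamma)$ parts.
\end{lemma}
\begin{proof}
Let $\Phi=\sum_{j,e}f_j(e)\ln(f_j(e)/\delta)\ge-2w\ell$. If $(I,T)$ violates regularity, refine the partition by the qubits of $T$, and let $f'$ be the new densities. By Pinsker's inequality, $\Phi$ increases by $\sum f'\ln(f'/f)\ge\gamma^2w\ell/2$. After $O(\gamma^{-2})$ steps the partition is regular or $\Phi\ge2w\ell$.

There are at most $L^n(n+1)^{3L\ell}=2^{o(w\ell)}$ types. Since $V\ge(3/\delta)^w$, the number of tuples of a given type is at most
\[
\prod_{j,b}\frac{|b|^{m_{jb}}}{m_{jb}!}\le\exp(w\ell-\Phi)\,\delta^{-w\ell}\le\exp(-\Phi)V^\ell .
\]
The tuples with $\Phi\ge2w\ell$ are thus negligible.
\end{proof}

Define $S_j=\{e:f_j(e)\ge\eta\delta\}$ and $v_j=\max\{|S_j|/(3n),\eta\}$. Two sets of slots \emph{clash} at a qubit if they contain slots there with different symbols, one from each set. Rows $i$ and $j$ \emph{interact} if $i=j$, or if $S_i$ and $S_j$ clash on at least $\eta n$ qubits. Let $\iota$ be the fraction of ordered pairs that interact. The \emph{cost} of the type is
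\[
F=\frac1\ell\sum_j\log\frac1{v_j}+t\iota .
\]

\subsection{Each Interacting Pair Costs One Bit}
For $c\in\F_2^\ell$, let $\bias_b(c)$ be the average of $(-1)^{\langle cU,e\rangle}$ over $e\in b$.

\begin{lemma}\label{shatter}
Outside a negligible set of tuples, the following holds for every regular partition with at most $L$ parts and every union $S$ of cells. Let $J$ be the set of rows $j$ for which $S_j$ and $S$ clash on at least $\eta n/2$ qubits. Then the vectors $c$ with $|\bias_b(c)|\ge\theta$ for all cells $b\subseteq S$ have at most $2^{\eta w}$ distinct restrictions to $J$.
\end{lemma}
\begin{proof}
Let $m=\lfloor\rho w\rfloor$. Fix $g_1,\dots,g_w\in\F_2^m$ such that $|\frac1w\sum_i(-1)^{g_i\cdot y}|\le\theta^2/8$ for all $y\ne0$. For small $\rho$, a random choice works by the Chernoff bound.

Suppose the conclusion fails. At least $2^{\eta w-3L}$ restrictions come from vectors whose biases have the same pattern of signs. By the Sauer--Shelah lemma, these vectors project onto $\F_2^I$ for some $I\subseteq J$ of size $m$. Choose $c_1,\dots,c_w$ among them that restrict to $g_1,\dots,g_w$ on $I$. Put $\phi(y)=\frac1w\sum_i(-1)^{c_i\cdot y}$ and $y_e=(\langle u_j,e\rangle)_{j\le\ell}$. Call $e\in S$ \emph{special} if $|\phi(y_e)|\ge\theta/2$. The average of $\phi(y_e)$ over a cell of $S$ has absolute value at least $\theta$. So at least a $\theta/2$ fraction of each such cell is special.

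Let $e',e''$ be the other two slots at the qubit of $e$. For $j\in I$, the function $f_j(e')+f_j(e'')$ is constant on cells, and is at least $\eta\delta$ on at least $\eta n/2$ slots of $S$. Six applications of regularity give
\[
\sum_{e\text{ special}}\bigl|(y_e)_I\bigr|\ge\theta\eta^2wm/4-6\gamma w\ell\ge3\rho'w^2,\qquad\rho'=\theta\eta^2\rho/24 .
\]
Hence some set $T$ of special slots with a common symbol has $\sum_{e\in T}|(y_e)_I|\ge\rho'w^2$.

We bound the probability of this event for uniform $U\in B^\ell$. There are at most $3\cdot2^{\ell+w\ell+n}$ choices for $I$, the $c_i$ and $T$. Fix them, and fix the rows outside $I$. Suppose $N$ vectors $y$ agree outside $I$ and satisfy $|\phi(y)|\ge\theta/2$. The sign vectors $((-1)^{c_i\cdot y})_i$ have pairwise correlations at most $\theta^2/8$ in absolute value. Cauchy--Schwarz gives $(N\theta/2)^2\le N+N^2\theta^2/8$, so $N\le8/\theta^2$.

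There are thus at most $(8/\theta^2)^n$ possibilities for $((y_e)_I)_{e\in T}$. Each of those under consideration requires at least $\rho'w^2$ specified entries of $U$ to be nonzero. By Lemma~\ref{ball}, the total probability is at most
\[
3\cdot2^{\ell+w\ell+n}(8/\theta^2)^n\delta^{\rho'w^2}\le4^{-w\ell}.\qedhere
\]
\end{proof}

We discard the negligible sets of Lemmas~\ref{regular} and~\ref{shatter}. To each remaining tuple we assign the type of one regular partition.

\begin{lemma}\label{cost}
At most $2^{-w\ell(F-\eta')}V^\ell$ remaining tuples have Gram matrix $A$ and a given type of cost $F$. Here $\eta'$ depends only on $\eta$ and tends to $0$ with it.
\end{lemma}
\begin{proof}
Fix $u_1,\dots,u_{i-1}$ that extend to such a tuple. Let $J_i$ be the set of $j<i$ that interact with $i$. Form a random vector by adding $m_{ib}$ independent uniform slots from each cell $b$. Every possible $u_i$ arises with probability at least $1/M_i$, where $M_i=\prod_b|b|^{m_{ib}}/m_{ib}!$. By Fourier inversion, the number of choices for $u_i$ is at most
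\[
M_i\,2^{-|J_i|}\sum_{c\in\F_2^{J_i}}\prod_b|\bias_b(c)|^{m_{ib}} .
\]
The terms below $2^{-\ell}$ add up to at most $1$. For any other term, let $S$ be the union of the cells $b\subseteq S_i$ with $|\bias_b(c)|\ge\theta$. Then
\[
|S_i\setminus S|\le\frac{\ell}{\eta\delta\log(1/\theta)}\le\frac{\eta n}2 .
\]
So $S$ and $S_j$ clash on at least $\eta n/2$ qubits for every $j\in J_i$. By Lemma~\ref{shatter}, the sum is at most $1+2^{3L+\eta w}\le2^{2\eta w}$.

Row $i$ has $m'\le3\eta w$ entries outside $S_i$, and at most $w-m'$ inside. Since $3nv_i\ge w$, the multinomial theorem gives
\[
M_i\le\frac{(3nv_i)^{w-m'}}{(w-m')!}\cdot\frac{(3n)^{m'}}{m'!}\le v_i^w\,\eta^{-3\eta w}\binom w{m'}(1-\delta)^{-w}\,V .
\]
Multiply over $i$, using $\delta\le\eta$ and $\sum_i|J_i|=(\iota\ell^2-\ell)/2$.
\end{proof}

\subsection{The Extremal Problem}
\begin{lemma}\label{three}
Let $(x_1,x_2,x_3)$ be a probability vector, and let $p_1\ge p_2\ge p_3\ge0$ have sum at most $1$. With the convention $0\log(1/0)=0$,
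\[
f(x,p):=\sum_{i=1}^3x_i\log\frac1{p_i}-\lambda(1-x_1^2-x_2^2)\ge0 .
\]
Equality holds only if $x_1=p_1=1$, or if $x_3=1$ and $p_3=1/3$.
\end{lemma}
\begin{proof}
The sum is at least the entropy $H(x)$. The inequality $H(y,1-y)\ge4y(1-y)$ and the chain rule give $H(x)\ge2s$, where $s=1-\sum_ix_i^2$.

If $x_3\le1/3$, then $s\ge2x_3(1-x_3)\ge4x_3^2$. So $f\ge(2-5\lambda/4)s$, and $5\lambda/4<2$. Equality forces $x_1=1$ or $x_2=1$. The first requires $p_1=1$, and the second is impossible since $p_2\le1/2$.

Let $x_3>1/3$ and $m=\max\{x_1,x_2\}$. Moving mass away from the third coordinate does not increase the sum. If $m\le1/3$, we can reach the uniform vector. Then $f\ge\lambda(x_1^2+x_2^2)$, and equality $f=0$ forces $x_3=1$ and $p_3=1/3$. If $m>1/3$, we can make the other two coordinates equal. The sum is then at least $H(m,1-m)+1-m$, so $f\ge(1-m)(1+4m-\lambda(1+m))>0$.
\end{proof}

\begin{lemma}\label{turan}
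For every $\zeta>0$ there is $c_0>0$ such that, for all small enough $\eta$, a type of cost $F\le\min\{t,\lambda\}+c_0$ satisfies one of the following:
\begin{enumerate}
\item[(a)] $\sum_j|S_j|\ge(1-\zeta)3n\ell$;
\item[(b)] some frame $T$ has $\sum_j|S_j\setminus T|\le\zeta n\ell$.
\end{enumerate}
\end{lemma}
\begin{proof}
Suppose not. Take a sequence of counterexamples with $c_0,\eta\to0$, and let $o(1)$ refer to this sequence. If two or three sets have no clash at a qubit, their sizes there add up to at most $3$. So the numbers $p_j=v_j/(1+9\eta)$ have sum at most $1$ over any three or fewer rows of which no two interact.

We use a randomized form of the Motzkin--Straus argument~\cite{MS}. For a probability vector $x$ on the rows, let
\[
q(x)=\sum_jx_j\log\frac1{p_j}-\lambda\sum_{(i,j)\text{ not interacting}}x_ix_j .
\]
At the uniform vector $x^0$ we have $F=q(x^0)+\lambda(1-\iota)+t\iota-o(1)$, so $q(x^0)\le o(1)$. While two distinct interacting rows $i,j$ have positive mass, give their total mass to $i$ with probability $x_i/(x_i+x_j)$, and otherwise to $j$. The function $q$ is affine along this move. So the final vector $x^*$ satisfies $\E x^*=x^0$ and $\E q(x^*)=q(x^0)$.

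No two rows in the support of $x^*$ interact. Order them by decreasing $p_j$, merge the masses from the third row on, and pad with zeros if necessary. Then
\[
q(x^*)\ge f(x,p)+\sum_{j\ge3}x_j^*\log(p_3/p_j).
\]
Both terms are nonnegative, so both tend to zero in probability. The function $f$ is lower semicontinuous on a compact set. By Lemma~\ref{three}, with probability $1-o(1)$ all but $o(1)$ of the mass of $x^*$ lies on rows with $v_j=1-o(1)$ or $v_j=1/3+o(1)$. Since $\E x^*=x^0$, all but $o(\ell)$ rows are of one of these two kinds.

Let $y$ be the fraction of rows of the second kind. A row of the first kind interacts with every row of either kind, so $\iota\ge1-y^2-o(1)$. Thus
\[
F\ge y\lambda+t\iota-o(1)\ge\min\{t,\lambda\}+ty(1-y)-o(1).
\]
Since $t\ge\alpha/2$, a subsequence has $y\to0$ or $y\to1$. The first case gives (a). In the second, the first inequality forces $\iota=o(1)$.

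In that case let $g(e)$ be the fraction of the sets $S_j$ that contain $e$, and let $T$ maximize $g$ at each qubit. For $e\notin T$, at least a $g(e)^2$ fraction of the ordered pairs clash at the qubit of $e$. Hence $\sum_{e\notin T}g(e)^2\le2(\iota+\eta)n=o(n)$, and Cauchy--Schwarz gives (b). Both cases contradict the choice of the sequence.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{global}]
Choose $\eta$ so that $\eta'\le c_0/2$. There are $2^{o(w\ell)}$ types. By Lemma~\ref{cost} and \eqref{target}, those of cost above $\min\{t,\lambda\}+c_0$ contribute $o(G+Q)$. The others satisfy (a) or (b).

Suppose (a) holds and $|\xi(cU)|\ge\alpha$. Let $S$ be the union of the cells with $|\bias_b(c)|\ge\theta$. As $\theta\le\alpha/2$, this set contains at least an $\alpha/2$ fraction of the slots, and so meets at least $\alpha n/2$ qubits. All but $\sqrt\zeta\ell$ of the sets $S_j$ omit at most $3\sqrt\zeta n$ slots. Each of these clashes with $S$ on at least $\eta n/2$ qubits. By Lemma~\ref{shatter}, there are at most $2^{3L+\eta w+\sqrt\zeta\ell}\le2^{\alpha w}$ such vectors $c$. So $U$ is $\alpha$-generic.

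Suppose (b) holds and $U$ is not $\varepsilon_2$-close to $T$. At most $3\eta w\ell$ entries lie outside the sets $S_j$. Hence at least $m=\lceil\varepsilon_2w\ell/2\rceil$ entries lie in the sets $S_j\setminus T$. By Lemma~\ref{ball}, a uniform tuple has this property with probability at most $(2e\zeta/\varepsilon_2)^m\le8^{-w\ell}$. Summed over all types, these tuples are negligible.
\end{proof}

\section{Proof of the Main Results}
\begin{proof}[Proof of Theorem~\ref{main}]
There are $Q$ pairs consisting of a frame and a tuple that uses only that frame. In all but a fraction $n(1-\delta/2)^\ell=o(1)$ of these pairs no column is zero, and then the tuple determines the frame. So there are $(1-o(1))Q$ qubit-wise commuting tuples, all with Gram matrix $0$.

Let $a=\max\{4,1/\varepsilon_1\}$. If $\ell>aw$, then $G=o(Q)$ and $\varepsilon_1\ell/\delta\ge n$. The theorem follows from Proposition~\ref{local}.

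Let $\ell\le aw$. A qubit-wise commuting tuple is orthogonal to a slot. So Proposition~\ref{lower} with $d=2$ provides $(1-o(1))G$ further tuples with Gram matrix $A$. This proves the lower bound.

For the upper bound, take $\alpha$ from Proposition~\ref{upper} and a small constant $\varepsilon_2\le\varepsilon\varepsilon_1$. By Propositions~\ref{upper} and~\ref{global}, it remains to count the tuples that are $\varepsilon_2$-close to a frame. If $\ell\ge3w$, they have at most $\varepsilon_2n/\varepsilon\le\varepsilon_1\ell/\delta$ mixed columns. Proposition~\ref{local} bounds their number by $\mathbf 1[A=0]Q+o(Q)$.

Finally, let $\ell<3w$. Comparing each ball with its outer layer gives
\begin{equation}\label{ratio}
(1-2\delta)3^w\le V/V_0\le3^w .
\end{equation}
Since $\log3-3/2>0.08$ and $n=o(w\ell)$, we have $G\ge2^{0.08w\ell}Q$. The number of tuples close to a frame is at most
\[
Q\sum_{m\le\varepsilon_2w\ell}\binom{w\ell}m2^m\le2^{0.01w\ell}Q=o(G).
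\]
All constants used are absolute, and so is $\delta_0$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{threshold}]
We have
\[
\frac2\ell\log\frac QG=\ell-1-2\log\frac V{V_0}+\frac{2n\log3}\ell .
\]
In case (ii), \eqref{ratio} shows that this is at least $1$. In case (i) it is at most $\ell-2w\log3+(2n\log3)/\ell$, which is at most $-1$. For $\ell\ge w$ this follows from the hypothesis on $\ell$, and for $\ell<w$ it follows from $n/\ell=o(w)$. Now apply Theorem~\ref{main}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{codes}]
A commuting tuple with span $\mathcal C$ defines a code on $n-\dim\mathcal C$ logical qubits. Its distance is the least weight in $\mathcal C^\perp\setminus\mathcal C$~\cite{Got}. In case (i), $N(0)=(1+o(1))G$, so almost every commuting tuple has the properties listed in Proposition~\ref{lower}. In case (ii), almost every commuting tuple uses a single frame. The $n$ slots of that frame are linearly independent and lie in $\mathcal C^\perp$. Since $\dim\mathcal C<n$, one of them lies outside $\mathcal C$.
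\end{proof}

\end{document}
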